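# Canonical Polyadic Decomposition with One Factor on a Curve: Only Vandermonde Factors Lose Terms to Rounding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen and De Lathauwer proved that an $R$-term decomposition of an $I\times J\times K$ tensor with a Vandermonde factor is generically unique if $\lceil R/J\rceil+\lceil R/K\rceil\le I$. We determine how far this bound moves when the Vandermonde vectors are replaced by another holomorphic curve spanning $\mathbb C^I$, such as the manifold of a nonuniform linear array. All parameters are complex and generic. For every curve that is not equivalent to the Vandermonde curve, the decomposition is locally unique if and only if $\max(1,R/J)+\max(1,R/K)\le I$. It is globally unique for all these $R$ except possibly the largest. For a uniform array with its second sensor removed, we prove global uniqueness whenever the inequality is strict, and we compute the exact decomposition by linear algebra. With three sensors, the gain over the Vandermonde bound approaches a factor $3/2$.**

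***Index Terms*—tensor, canonical polyadic decomposition, Vandermonde matrix, nonuniform array, identifiability, spatial smoothing, secant variety.**

## I. Introduction

In many applications of the Canonical Polyadic Decomposition (CPD), the columns of one factor lie on a known curve, the array manifold. A Uniform Linear Array (ULA) gives Vandermonde columns. For this case, Sørensen and De Lathauwer [1] obtained generic uniqueness under the condition

$$\lceil R/J\rceil+\lceil R/K\rceil\le I. \tag{1}$$

Each term has $J+K$ parameters, so counting only requires $R/J+R/K\le I$. The difference can be large. For a $3\times101\times101$ tensor, (1) allows 101 terms and the count allows 151. Yet the ceilings cannot be removed for complex Vandermonde generators, as follows from the defective secant varieties found by Abo and Brambilla [2].

We show that the Vandermonde curve is the only curve with this defect. For every other curve, the threshold for generic local uniqueness is

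$$\varphi(R):=\max(1,R/J)+\max(1,R/K)\le I. \tag{2}$$

In the example, every unequally spaced linear array of three sensors identifies 151 generic sources, and no curve identifies more.

Several earlier results are related. Chiantini and Ciliberto [3] treat the case $J=1$, in which no curve is exceptional. Domanov and De Lathauwer [4] study analytically parametrized factors when another factor has full column rank, whereas the ceilings matter for local uniqueness only when $R>\max(J,K)$. The method of [5] handles nonuniform arrays through their shift-invariant subarrays. Results for unconstrained tensors [6], [7] use a generic first factor and do not cover a prescribed curve. The general nondefectivity theorem of [8] needs an irreducible group action, which an arbitrary curve lacks. To our knowledge, neither the classification nor the algorithm below was known.

The rest of this section fixes the model. Section II reviews the tangent equations and the Vandermonde case. Section III proves local uniqueness (Theorem III.4) and global uniqueness (Theorem III.5) for all other curves. Section IV gives the explicit array and the algorithm (Theorem IV.3). Section V concludes.

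### A. Notation

The symbols $\circ$ and $\otimes$ denote the outer and Kronecker products. A prime on a function denotes its derivative, and $b^\perp=\{y:b^Ty=0\}$.

A property is *generic* if it holds outside a countable union of locally closed complex submanifolds of smaller dimension. Such a property also holds almost surely when the curve parameters are drawn from a density on a real interval or on the unit circle, and the other parameters from a complex density.

### B. CPD with One Factor on a Curve

A *curve* is a holomorphic map $a:\Omega\to\mathbb C^I\setminus\{0\}$ with linearly independent entries, where $\Omega\subset\mathbb C$ is a domain and $I\ge3$. We consider

$$\mathcal T=\sum_{r=1}^R a(x_r)\circ b_r\circ c_r,\qquad x_r\in\Omega,\quad b_r\in\mathbb C^J,\quad c_r\in\mathbb C^K. \tag{3}$$

In the theorems we assume $2\le J\le K$. The lemmas and Proposition III.3 allow all $J,K\ge1$ unless stated otherwise.

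Let $\mathcal M$ be the manifold of $J\times K$ matrices of rank one. Then (3) defines a map $\Phi$ on $\Theta_R=(\Omega\times\mathcal M)^R$, which has dimension $R(J+K)$. The decomposition is *locally unique* if its parameter is isolated in its fiber of $\Phi$. It is *unique* if every decomposition of the form (3) with at most $R$ terms has the same terms up to order. As in [1], competing decompositions may use complex parameters. Our non-uniqueness statements refer to this model.

The curve is *of Vandermonde type* if its image in $\mathbb P^{I-1}$ lies on a rational normal curve, that is, on the closure of $\{(1:z:\dots:z^{I-1})\}$ after a change of basis. The pairwise products of its entries then span a space of dimension at most $2I-1$.

A linear array with distinct real positions $d_i$ has $a_i(x)=e^{\sqrt{-1}\,d_ix}$. There are more than $2I-1$ distinct sums $d_i+d_j$ unless the $d_i$ form an arithmetic progression. Hence no unequally spaced linear array is of Vandermonde type.

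## II. Existing Results

### A. Tangent Equations

Let $V$ be the span of the entries of $a$. We identify a linear functional on tensors with a matrix $P\in V^{J\times K}$, whose value on $a(x)\circ b\circ c$ is $b^TP(x)c$. By differentiating (3), the annihilator $N(\theta)$ of the image of $d\Phi_\theta$ is the solution space of

$$b_r^TP(x_r)=0,\qquad P(x_r)c_r=0,\qquad b_r^TP'(x_r)c_r=0\qquad(1\le r\le R). \tag{4}$$

This is Terracini's lemma. If the generic rank of (4) is $R(J+K)$, then (3) is generically locally unique. Otherwise the generic fiber has positive dimension. There are then infinitely many decompositions, because $(x,M)\mapsto a(x)\circ M$ is generically an immersion.

### B. The Vandermonde Case

We use column-reduced polynomial bases [9]. Every full-rank submodule of $\mathbb C[z]^n$ has a basis matrix $D(z)$, with column degrees $\kappa_i$, such that $\deg(Dg)=\max_i(\kappa_i+\deg g_i)$ for all polynomial vectors $g$.

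**Lemma II.1.** *For generic $(y_l,w_l)\in\mathbb C\times\mathbb C^n$, $1\le l\le m$, the module $\{f:w_l^Tf(y_l)=0\ \forall l\}$ has such a basis with $\det D=\prod_l(z-y_l)$. The $\kappa_i$ sum to $m$ and differ by at most one.*

*Proof:* The quotient module is $\bigoplus_l\mathbb C[z]/(z-y_l)$, which gives the determinant and the sum. The elements of degree less than $d$ form a space of dimension $\sum_i\max(d-\kappa_i,0)$. If the $w_l$ run cyclically through the coordinate vectors, this dimension takes its least possible value $\max(nd-m,0)$ for every $d$. It therefore does so generically, which forces the $\kappa_i$ to differ by at most one. ∎

The next theorem combines [1] with a converse that is essentially [2, Theorem 3.6].

**Theorem II.2.** *For $a(z)=(1,z,\dots,z^{I-1})^T$, decomposition (3) is generically unique if (1) holds. Otherwise there are generically infinitely many decompositions.*

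*Proof:* Sufficiency is proved in [1]. Let $D_B$ and $D_C$ be the bases for $(x_r,b_r)$ and $(x_r,c_r)$, with degrees $\kappa_j$ and $\lambda_k$. Every $P=D_BQD_C^T$ with $\deg Q_{jk}<I-\kappa_j-\lambda_k$ solves (4). The rank of (4) is thus at most $\sum_{j,k}\min(I,\kappa_j+\lambda_k)$. If (1) fails, this is less than $\sum_{j,k}(\kappa_j+\lambda_k)=R(J+K)$. ∎

## III. New Results for Curves Not of Vandermonde Type

Throughout this section, $a$ is not of Vandermonde type. Subsections III-A to III-C solve an interpolation problem that contains (4). Subsections III-D and III-E deduce the uniqueness theorems.

### A. Interpolation Patterns

A *node of type $(\sigma,\tau)$* consists of a point $x\in\Omega$ and matrices $U\in\mathbb C^{J\times\sigma}$, $W\in\mathbb C^{K\times\tau}$ of full column rank. It imposes

$$U^TP(x)=0,\qquad P(x)W=0,\qquad U^TP'(x)W=0. \tag{5}$$

The first two groups overlap in $\sigma\tau$ equations, so (5) has rank at most $\sigma K+\tau J$. We call the columns of $U$ *left vectors* and those of $W$ *right vectors*. Nodes of types $(1,0)$ and $(0,1)$ are *pure*, and nodes of type $(1,1)$ are *mixed*. Thus (4) consists of $R$ mixed nodes.

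A *pattern* is a list of node types. If it has $u$ left and $v$ right vectors in total, put

$$\chi=IJK-uK-vJ.$$

The solution space always has dimension at least $\max(\chi,0)$. The pattern is *regular* if equality holds for generic nodes. By semicontinuity, one choice of nodes with equality suffices.

We use the splitting technique of [7]. Write $\mathbb C^K=\mathbb C^{K_1}\oplus\mathbb C^{K_2}$ and put each right vector in one summand. The equations for the two column blocks of $P$ then decouple. Each block keeps all left vectors and its own right vectors, and $\chi=\chi_1+\chi_2$. If both block patterns are regular and $\chi_1\chi_2\ge0$, the original pattern is regular. Rows can be split in the same way.

### B. Patterns with at Most One Node That Is Not Pure

The reduction in the next proof is a version of the Euclidean reduction for vector bundles on a cuspidal cubic [10].

**Lemma III.1.** *Let $U$ consist of the last $s$ columns of $I_J$ and $W$ of the first $t$ columns of $I_K$. If $(J-s)(K-t)\le st$, then for generic $X\in\mathbb C^{J\times J}$ and $Y\in\mathbb C^{K\times K}$ the system*

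$$U^T(XQ+QY)=0,\qquad (XQ+QY)W=0,\qquad U^TQW=0 \tag{6}$$

*has only the solution $Q=0$.*

*Proof:* It suffices to find one pair $X,Y$. Partition the rows as $(p,q)=(J-s,s)$ and the columns as $(\bar p,\bar q)=(t,K-t)$. Then (6) says that $Q_{21}=0$ and that $XQ+QY$ vanishes outside block $(1,2)$. The hypothesis is $p\bar q\le q\bar p$.

We use induction on $J+K$. If $p\bar q=0$, take $X=I_J$ and $Y=0$. Otherwise the hypothesis leaves three cases. Below, $E$ and $F$ are rectangular identity matrices of sizes $q\times p$ and $\bar q\times\bar p$.

*Case $p\le q$, $\bar p\ge\bar q$.* Take

$$X=\begin{bmatrix}I_p&0\\E&I_q\end{bmatrix},\qquad Y=\begin{bmatrix}0&0\\F&0\end{bmatrix}.$$

The equations are $Q_{11}=-Q_{12}F$, $Q_{22}=-EQ_{12}$ and $EQ_{11}+Q_{22}F=0$. They give $EQ_{12}F=0$. Since $E$ is injective and $F$ is surjective, $Q=0$.

*Case $p\le q$, $\bar p\le\bar q$.* Take

$$X=\begin{bmatrix}0&0\\E&\hat X\end{bmatrix},\qquad Y=\begin{bmatrix}0&0\\-F&\hat Y\end{bmatrix}.$$

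The equations are

$$Q_{12}F=0,\qquad Q_{22}F=EQ_{11},\qquad \hat XQ_{22}+Q_{22}\hat Y=-EQ_{12}.$$

So $Q_{22}$ solves the same problem for the partitions $(p,q-p)$ and $(\bar p,\bar q-\bar p)$, which satisfy the hypothesis. By induction, suitable $\hat X,\hat Y$ force $Q_{22}=0$. Then $Q=0$ because $E$ is injective.

*Case $p\ge q$, $\bar p\ge\bar q$.* Transpose, and reverse the order of rows and columns. The partitions become $(\bar q,\bar p)$ and $(q,p)$, so the previous case applies. ∎

The hypothesis on the curve enters only through the next lemma.

**Lemma III.2.** *Consider a pattern with $\chi\le0$, $u=\alpha J+s$ and $v=\beta K+t$, where*

$$\alpha,\beta\ge1,\qquad\alpha+\beta=I-1,\qquad1\le s\le J,\qquad1\le t\le K.$$

*Suppose that all nodes are pure, except possibly one of type $(\sigma,\tau)$ with $\sigma\le s$ and $\tau\le t$.*

*(a) For generic nodes, $P=0$ is the only solution.*

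*(b) If $\chi=-1$ and the exceptional node is mixed, this remains true when its derivative equation is omitted.*

*Proof:* We have $\chi=(J-s)(K-t)-st$. Choose generic $X,Y$ as in Lemma III.1. In particular, they are diagonalizable and $Q\mapsto XQ+QY$ is invertible.

*Step 1: a hyperplane section.* Let $Z\subset\mathbb P^{I-1}$ be the Zariski closure of the curve. It is irreducible and lies in no hyperplane. The hyperplanes that meet $a(\Omega)$ transversally somewhere form a nonempty Euclidean open set. Choose a general hyperplane $H$ in this set, with $a(x_0)\in H$ and $a'(x_0)\notin H$.

We use two classical facts [11], [12]. If $\dim Z=1$, then $\deg Z\ge I$ because $Z$ is not a rational normal curve, and $Z\cap H$ consists of $\deg Z$ points in linearly general position in $H$. If $\dim Z\ge2$, then $Z\cap H$ is irreducible and spans $H$.

In both cases there are smooth points $z_1,\dots,z_{I-1}$ of $Z$, at which $H$ meets $Z$ transversally, that are in linearly general position in $H$ together with $a(x_0)$. Choose representatives such that

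$$a(x_0)=z_1+\dots+z_{I-1}.$$

Regard $P$ as a matrix of linear forms on $\mathbb C^I$, and use the basis $z_1,\dots,z_{I-1},a'(x_0)$. For $\varepsilon\ne0$, denote the values of $P$ on this basis by $P_1,\dots,P_{I-1},Q/\varepsilon$.

*Step 2: pure nodes near the $z_i$.* The equations of a pure node are linear in $a(x)$. By Zariski density, we may place pure nodes anywhere on $Z$ when proving that the system has full rank.

For every $\xi\in\mathbb C$, transversality gives a point $z_i+O(\varepsilon)$ on the cone over $Z$ with last coordinate $\varepsilon\xi$. A left vector $b$ placed there imposes equations that tend to $b^T(P_i+\xi Q)=0$ as $\varepsilon\to0$.

For each $i\le\alpha$, place $J$ such nodes, using the left eigenpairs $(\xi,b)$ of $X/\alpha$. For each $i>\alpha$, place $K$ right vectors in the same way, using the right eigenpairs of $Y/\beta$. The limiting equations are

$$P_i=-XQ/\alpha\quad(i\le\alpha),\qquad P_i=-QY/\beta\quad(i>\alpha).$$

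Add the single node $(x_0,U,W)$ of type $(s,t)$. It imposes $U^T\sum_iP_i=0$, $\sum_iP_iW=0$ and $U^TQW=0$. The limiting system is therefore (6), which has only the zero solution. Fix a small $\varepsilon\ne0$ for which the perturbed system also has only the zero solution.

*Step 3: the remaining nodes.* Distribute the columns of $U$ and $W$ over the remaining nodes of the pattern, at distinct points tending to $x_0$. If a left vector $b$ is at $x$ and a right vector $c$ is at $y\ne x$, every solution satisfies

$$b^T\frac{P(x)-P(y)}{x-y}\,c=0.$$

If they belong to the same node, then $b^TP'(x)c=0$ is imposed directly. A limit of solutions of norm one would thus satisfy all equations of $(x_0,U,W)$, contrary to Step 2. This proves (a).

For (b), the matrices $Q$ satisfying the first two equations of (6) form a space of dimension $st-1$. The map $Q\mapsto U^TQW$ is injective on it, and some matrix unit $E_{jk}$ lies outside its image. Hence (6) still forces $Q=0$ without the equation $(U^TQW)_{jk}=0$. Give column $j$ of $U$ and column $k$ of $W$ to the mixed node, and repeat Steps 2 and 3 without this equation. ∎

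### C. Patterns with Many Mixed Nodes

**Proposition III.3.** *The following patterns are regular:*

*(a) every pattern of pure and mixed nodes with $u\ge J$ and $v\ge K$;*

*(b) the pattern of $R-1$ mixed nodes and one node of type $(1,2)$, if $2\le J\le K\le R$.*

*Proof:* We prove (a) by induction on $J+K$. By transposition, assume $J\le K$.

If $J=K=1$, the equations are $f(x)=0$ or $f(x)=f'(x)=0$ at generic points. Each node lowers the dimension as much as possible, since two independent holomorphic functions have a nonzero Wronskian. Now let $K\ge2$.

*Step 1: reduction to a square system.* Put $\nu=I-u/J$. A column block of width $K_j$ with $v_j$ right vectors has

$$\chi_j=JK_j(\nu-v_j/K_j).$$

If $\gcd(v,K)>1$, split with $v_1/K_1=v_2/K_2$ and apply induction.

Otherwise use the Farey parents of $v/K$, defined by

$$K=K_1+K_2,\qquad v=v_1+v_2,\qquad v_1K_2-v_2K_1=1,\qquad K_1,K_2\ge1.$$

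The only fraction strictly between the parents with denominator at most $K$ is $v/K$. In particular, both parents lie in $[\beta,\beta+1]$, where $\beta=\lfloor v/K\rfloor\ge1$.

If $\nu$ is not strictly between the parents, splitting and induction apply again. Otherwise $\nu=v/K$, since $\nu$ has denominator at most $J\le K$. We are left with

$$J=K=n\ge2,\qquad u+v=In,\qquad\gcd(v,n)=1. \tag{7}$$

Here $\chi=0$ and $\alpha:=I-1-\beta\ge1$. Fix $n,u,v$ and use a second induction, on the number $m$ of mixed nodes. The case $m=0$ is Lemma III.2(a). Let $m\ge1$ and distinguish one mixed node. The *reduced system* is the system without the derivative equation of this node.

*Step 2: the reduced system generically has a one-dimensional solution space.* Write $n_j=K_j$ and $u_j=In_j-v_j$. Split both rows and columns into sizes $n_1,n_2$, with $u_i$ left vectors in row block $i$ and $v_j$ right vectors in column block $j$. Block $(i,j)$ has $\chi_{ij}=v_in_j-v_jn_i$, so

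$$\chi_{11}=\chi_{22}=0,\qquad\chi_{12}=1,\qquad\chi_{21}=-1.$$

Place the distinguished node in block $(2,1)$ and all other mixed nodes in the diagonal blocks. There is enough room because

$$\min(u_1,v_1-1)+\min(u_2-1,v_2)=\min(u,v)-1\ge m-1. \tag{8}$$

To check the equality, consider the position of $I/2$:

- If $v_2/n_2\ge I/2$, then $v_1>u_1$ and $v_2\ge u_2$.
- If $v_1/n_1\le I/2$, then $u_1\ge v_1$ and $u_2>v_2$.
- Otherwise $I/2$ lies strictly between the parents. Then $n=2$ and $u_1=v_2=v_1-1=u_2-1$.

All four block patterns are regular by the first induction. Block $(2,1)$ has exactly one mixed node. Moreover, $\alpha<u_2/n_2\le\alpha+1$ and $\beta<v_1/n_1\le\beta+1$. By Lemma III.2(b), this block vanishes even in the reduced system.

Only block $(1,2)$ contributes a solution. The reduced system thus attains the least possible dimension, one, and it does so generically.

*Step 3: the omitted equation is independent.* Suppose that the full pattern is not regular. Fix all other nodes generically, and let $N_0$ be their solution space. Its dimension is at least $2n$, and the reduced node imposes at most $2n-1$ equations. By Step 2, both bounds are attained. Define

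$$\psi(x,b,c)\in N_0^*,\qquad \psi(x,b,c)(P)=b^TP(x)c.$$

Near a generic point, the differential of $\psi$ with respect to $(b,c)$ has constant rank $2n-1$. Its image contains $\partial_x\psi$, because the full system has a nonzero solution. Hence there is a local holomorphic vector field in $\ker d\psi$ with $x$-component 1.

Its flow $(x,b,c)\mapsto(x+h,b_h,c_h)$ preserves $\psi$, and therefore preserves the image of $d\psi$. A nonzero $P\in N_0$ annihilating this image satisfies

$$b^TP(x)=0,\qquad P(x+h)c_h=0.$$

The map $(x,b,c,h)\mapsto(x,b,x+h,c_h)$ has invertible differential at $h=0$. So when the distinguished node is replaced by two pure nodes, a nonzero solution exists for an open set of their parameters. This contradicts the case $m-1$ and proves (a).

*Step 4: proof of (b).* Here $u=R$ and $v=R+1$. Whenever Step 1 permits a column splitting, put the two right vectors of the $(1,2)$ node in different blocks. Both block patterns are then covered by (a).

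In the remaining case (7) we have $2R+1=In$. Thus $I$ and $n\ge3$ are odd, and

$$n_2=2,\qquad u_2=v_2=I,\qquad v_1=u_1+1.$$

Repeat the induction on $m\le R-1$, keeping the $(1,2)$ node throughout. For $m=0$, Lemma III.2(a) applies with $s=(n-1)/2\ge1$ and $t=(n+1)/2\ge2$.

In Step 2, put the left vector of this node in row block 1, and one of its right vectors in each column block. All blocks then have only pure and mixed nodes, and block $(2,1)$ still has exactly one mixed node. The diagonal blocks have room for $(u_1-1)+(u_2-1)=R-2\ge m-1$ further mixed nodes. Steps 2 and 3 now apply as before. ∎

### D. Local Uniqueness

**Theorem III.4.** *Let $a$ be a curve not of Vandermonde type, and put $J_0=\min(J,R)$ and $K_0=\min(K,R)$. The generic rank of $d\Phi$ is*

$$\rho=\min\{IJ_0K_0,\ R(J_0+K_0)\}+(K-K_0)\min(R,IJ_0)+(J-J_0)\min(R,IK_0).$$

*In particular, (3) is generically locally unique if and only if $\varphi(R)\le I$. If $\varphi(R)>I$, there are generically infinitely many decompositions, and this holds for curves of Vandermonde type as well.*

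*Proof:* After changes of basis, the $b_r$ and $c_r$ are generic vectors in $\mathbb C^{J_0}$ and $\mathbb C^{K_0}$, and (4) decouples. The leading $J_0\times K_0$ block gives the first term, by Proposition III.3(a).

Each of the other $K-K_0$ columns is subject to $R$ equations with coefficient vectors $a(x_r)\otimes b_r$. These are generic points of an irreducible family spanning $\mathbb C^{IJ_0}$, so their rank is $\min(R,IJ_0)$. The other rows are treated in the same way.

Finally, $\rho=R(J+K)$ exactly when $R/J_0+R/K_0\le I$, which is (2). For an arbitrary curve, the same decoupling shows that $\rho$ is an upper bound. ∎

Geometrically, let $C\subset\mathbb P^{I-1}$ be any irreducible nondegenerate algebraic curve other than a rational normal curve. Theorem III.4 says that the $R$th secant variety of $C\times\mathbb P^{J-1}\times\mathbb P^{K-1}$ has dimension $\rho-1$. It is never defective for $R\ge K$.

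### E. Global Uniqueness

The next proof adapts the contact locus method of [13]. Massarenti and Mella [14] derive identifiability of algebraic models from nondefectivity with one extra term. Here one extra right vector suffices, and the curve need not be algebraic. The case $R\le K$ is a trisecant argument of the kind used in [4].

**Theorem III.5.** *Let $a$ be a curve not of Vandermonde type, and let $2\le J\le K$. Decomposition (3) is generically unique if*

$$R\le K\ \text{ and }\ R<(I-1)J,\qquad\text{or}\qquad R>K\ \text{ and }\ \frac RJ+\frac{R+1}K\le I. \tag{9}$$

*In particular, it is generically unique if $\varphi(R+1)\le I$. If $J$ divides $K$, then $\varphi(R)<I$ suffices.*

*Proof:* Both cases of (9) imply $\varphi(R)<I$ and $R<(I-1)J$. Suppose that generic uniqueness fails.

For each $\tilde R\le R$, consider the pairs $(\theta,\tilde\theta)\in\Theta_R\times\Theta_{\tilde R}$ that give different decompositions of the same tensor. They form an open subset of an analytic set, hence a countable union of complex manifolds. One of these must project submersively to $\Theta_R$ somewhere. We obtain a holomorphic competitor $\tilde\theta(\theta)$ on an open set.

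By Theorem III.4, $\Phi\circ\tilde\theta=\Phi$ has generic rank $R(J+K)$. So $\tilde R=R$, and after shrinking the open set, $\tilde\theta$ is biholomorphic onto its image. We may therefore assume that both $\theta$ and $\tilde\theta$ satisfy the generic rank conditions used below. Also $N(\tilde\theta)=N(\theta)$.

Put $p_r=a(x_r)\otimes b_r$ and $L=\operatorname{span}\{p_r\}$, and define $\tilde p_r$ and $\tilde L$ likewise. Both spaces have dimension $R$.

*Step 1: $L=\tilde L$.* If $R\le K$, both equal the column space of the $IJ\times K$ unfolding of $\mathcal T$.

Let $R>K$. Multiply the terms of $\theta$ by weights $w_r$ near 1. This leaves $N=N(\theta)$ unchanged. Let $(x,b,c)$ be a term of the competitor, and let a dot denote its derivative with respect to a weight. Differentiating $b^TP(x)=0$ gives

$$\dot b^TP(x)+\dot x\,b^TP'(x)=0\qquad(P\in N). \tag{10}$$

By (9), the pattern in Proposition III.3(b) has $\chi\ge0$. Adding a generic right vector $\hat c$ to this node therefore lowers $\dim N$ by $J$. Equivalently, the map

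$$N\to b^\perp\times\mathbb C,\qquad P\mapsto\big(P(x)\hat c,\ b^TP'(x)\hat c\big)$$

is onto. Multiplying (10) by $\hat c$ gives $\dot x=0$ and $\dot b\in\mathbb Cb$.

Thus $\tilde L$ does not depend on the weights. Since $\sum_rw_r\,p_r\otimes c_r\in\tilde L\otimes\mathbb C^K$ for all weights near 1, every $p_r$ lies in $\tilde L$.

*Step 2: the terms agree.* Fix $l$ and write $\tilde p_l=\sum_r\lambda_r(\theta)p_r$. Let

$$T_r=a(x_r)\otimes\mathbb C^J+\mathbb C\,\big(a'(x_r)\otimes b_r\big),$$

and define $\tilde T_l$ likewise. Differentiating with respect to $x_r$ and $b_r$ gives $\lambda_rT_r\subset\tilde T_l+L$. Generically, $T_r+L$ and $\tilde T_l+L$ both have dimension $R+J$.

Suppose that two coefficients, say $\lambda_1$ and $\lambda_2$, are nonzero. Then $T_2\subset T_1+L$ on an open set. Fix $F=T_1+\operatorname{span}\{p_3,\dots,p_R\}$, which has dimension $R+J-1\le IJ-2$. Modulo $F$, all derivatives of $p_2$ are proportional to $p_2$, so $p_2$ stays on one line as $(x_2,b_2)$ varies. This is impossible, because these vectors span $\mathbb C^{IJ}$.

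Every $\tilde p_l$ is therefore proportional to some $p_r$. By linear independence the two decompositions coincide, a contradiction.

The condition $\varphi(R+1)\le I$ implies (9) directly. If $J\mid K$, $R>K$ and $\varphi(R)<I$, then $IJK-R(J+K)$ is a positive multiple of $J$, which again gives (9). For $R\le K$, (9) is the condition $\varphi(R)<I$. ∎

## IV. A Uniform Array with One Missing Sensor

We now take $I$ sensors at positions $0,2,3,\dots,I$:

$$a(z)=(1,z^2,z^3,\dots,z^I)^T,\qquad V=\{f\in\mathbb C[z]:\deg f\le I,\ f'(0)=0\}. \tag{11}$$

Spatial smoothing divides a ULA into two windows of integer length, and this produces the ceilings in (1). For (11) we construct windows of rational length $p/n$. The construction is an instance of the vector bundle flattenings of [15], [16], here on a cuspidal curve. What has to be proved is that they reach (2).

### A. Smoothing with a Fractional Window

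Let $k=(k_1,\dots,k_n)$ be positive integers that sum to $p$ and differ by at most one. For $S\in\mathbb C^{n\times n}$, define

$$\mathcal G_J(S,k)=\{G\in\mathbb C[z]^{n\times J}:\ \text{row }i\text{ has degree at most }k_i,\ \ G'(0)=SG(0)\}.$$

This space has dimension $pJ$ and a basis that depends polynomially on $S$. Let $\mathcal E_B:G\mapsto(G(x_r)b_r)_{r=1}^R\in\mathbb C^{nR}$ be the evaluation map on it, and let $\mathcal N(S)$ be its kernel.

**Lemma IV.1.** *If $R\ge J$ and $pJ\ge nR$, then $\mathcal E_B$ is onto for generic $S$, $x_r$ and $b_r$.*

*Proof:* Choose $d\ge3$ with $m=dn-p\ge n$. Apply Proposition III.3(a) to the curve $(1,z^2,\dots,z^d)$ and to $n\times J$ matrices $P$. Use $m$ pure left nodes and the $R$ pure right nodes $(x_r,b_r)$. Here $\chi=pJ-nR\ge0$, so all equations are independent. Hence $P\mapsto(P(x_r)b_r)_r$ is onto on the solution space of the left nodes.

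By Lemma II.1, that space is $D\,\mathcal G_J(S,k)$, where $D$ has column degrees $d-k_i$ and $S=-D(0)^{-1}D'(0)$. The matrices $D(x_r)$ are invertible. So $\mathcal E_B$ is onto for this $S$, and hence generically. ∎

**Lemma IV.2.** *Let $R\ge J$ and $(p-1)J\ge nR$, and let the $x_r$, the $b_r$ and $S_1,S_2$ be generic. Stack bases of $\mathcal N(S_1)$ and $\mathcal N(S_2)$ into a polynomial matrix $F(z)$ with $J$ columns. Then $\ker F(x_r)=\mathbb Cb_r$, and $\ker F(y)=0$ for every other $y\ne0$.*

*Proof:* Order $k$ so that $k_1$ is largest, and let $\tilde k=(k_1-1,k_2,\dots,k_n)$. By Lemma IV.1 there is an $\tilde S$ for which the evaluation kernel $\tilde{\mathcal N}\subset\mathcal G_J(\tilde S,\tilde k)$ has dimension $(p-1)J-nR$.

Fix any $y\ne0$ and put

$$\Lambda(z)=\operatorname{diag}(z-y,1,\dots,1),\qquad S=\big(\Lambda'(0)+\Lambda(0)\tilde S\big)\Lambda(0)^{-1}.$$

Multiplication by $\Lambda$ identifies $\mathcal G_J(\tilde S,\tilde k)$ with the matrices in $\mathcal G_J(S,k)$ whose first row $g^T$ vanishes at $y$. On $\mathcal N(S)$, consider the map

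$$G\mapsto\begin{cases}g(y)\in\mathbb C^J,&y\notin\{x_1,\dots,x_R\},\\ \big(g(y),\,g'(y)^Tb_r\big)\in b_r^\perp\times\mathbb C,&y=x_r.\end{cases}$$

In both cases the kernel is $\Lambda\tilde{\mathcal N}$ and the target has dimension $J$. Since $\dim\mathcal N(S)\ge pJ-nR=\dim\tilde{\mathcal N}+J$, equality holds and the map is onto. The common kernel of the matrices $G(y)$, $G\in\mathcal N(S)$, is therefore $0$ or $\mathbb Cb_r$, respectively. For each fixed $y$, this conclusion holds on a nonempty Zariski open set of matrices $S$.

A generic $S_1$ gives the conclusion at all $x_r$ and at one further point, hence at all but finitely many $y$. A generic $S_2$ gives it at the remaining nonzero points. ∎

### B. Uniqueness and Algorithm

**Theorem IV.3.** *For the array (11), decomposition (3) is generically unique whenever $\varphi(R)<I$. Given $R$ and exact generic data, it can be computed from null spaces, linear systems and one generalized eigenvalue problem, all of size polynomial in $I,J,K$.*

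*Proof:* First assume $R\ge\max(J,K)$, allowing any $J,K\ge1$. Choose $n$ such that

$$\lceil nR/J\rceil+\lceil nR/K\rceil<nI. \tag{12}$$

The choice $n=JK$ always works. Put $p=\lceil nR/J\rceil+1$, so that $1\le k_i\le I-1$.

Let $G\in\mathcal G_J(S,k)$ and $H\in\mathcal G_K(-S^T,I-k)$, where $I-k=(I-k_i)_i$. Then $G^TH$ has degree at most $I$, and

$$(G^TH)'(0)=G(0)^TS^TH(0)-G(0)^TS^TH(0)=0.$$

So $G^TH\in V^{J\times K}$, and its value on $\mathcal T$ can be computed from the data:

$$\langle G^TH,\mathcal T\rangle=\sum_{r=1}^R\big(G(x_r)b_r\big)^T\big(H(x_r)c_r\big). \tag{13}$$

By (12) and Lemma IV.1, both evaluation maps in (13) are generically onto. This bilinear form therefore has rank $nR$ and left kernel $\mathcal N(S)$. The data thus determine the matrix $F$ of Lemma IV.2, and with it all $x_r$ and the directions of all $b_r$. The $c_r$ follow from a linear system.

Now consider a competitor with at most $R$ terms. It also satisfies (13). Since the form has rank $nR$, the competitor has exactly $R$ terms and both of its evaluation maps are onto. Hence $F(\tilde x_l)\tilde b_l=0$ for all $l$.

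Each competing term therefore has $\tilde x_l=0$ or uses one of the pairs $(x_r,\mathbb Cb_r)$. As $R<(I-1)J$, the vectors $a(x_r)\otimes b_r$ are generically independent modulo $a(0)\otimes\mathbb C^J$. All $R$ pairs must then occur, and the decompositions coincide.

For general $R$, apply this argument to the leading $I\times J_0\times K_0$ subtensor. Its two Khatri–Rao factors involving $a$ have full column rank. The remaining entries of the $c_r$ and $b_r$ are thus determined linearly by the $I\times J_0\times K$ and $I\times J\times K_0$ subtensors. ∎

**Algorithm 1** (array (11), $R\ge\max(J,K)$, $\varphi(R)<I$).

1. Choose $n$ satisfying (12), set $p=\lceil nR/J\rceil+1$, and draw random $S_1,S_2$.
2. For each $S_i$, form the $pJ\times(nI-p)K$ matrix of (13) and compute its left null space.
3. Stack the corresponding polynomial matrices into $F(z)$.
4. For a random constant matrix $M$ with $J$ rows, compute the eigenvalues of the matrix polynomial $MF(z)$ from a companion pencil.
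5. Keep the nonzero eigenvalues at which $F$ loses rank. These are the $x_r$, and $b_r$ spans $\ker F(x_r)$.
6. Solve (3) for the $c_r$.

Table I compares the results. In its last column $\varphi(8)=I$ and no rounding occurs, so the ULA already attains the upper limit.

| $(I,J,K)$ | (3,3,3) | (5,5,5) | (9,9,9) | (3,101,101) | (3,5,8) | (4,20,30) | (4,4,4) |
|---|---|---|---|---|---|---|---|
| ULA, exact (Theorem II.2) | 3 | 10 | 36 | 101 | 8 | 40 | 8 |
| Every curve not of Vandermonde type (Theorem III.5) | 4 | 12 | 40 | 151 | 8 | 47 | 7 |
| Array (11) (Theorem IV.3) | 4 | 12 | 40 | 151 | 9 | 47 | 7 |
| Upper limit for all curves (Theorem III.4) | 4 | 12 | 40 | 151 | 9 | 48 | 8 |

TABLE I. Largest $R$ for which generic uniqueness is guaranteed, and the upper limit.

## V. Conclusion

For generic local uniqueness with complex parameters, the ceilings in (1) occur for curves of Vandermonde type and for no others. Every other curve attains (2), which no curve can exceed. Global uniqueness holds up to this limit, with at most one value of $R$ left undecided in each format. For the array with one missing sensor, linear algebra recovers every generic decomposition strictly below the limit.

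We have not decided global uniqueness for curves not of Vandermonde type when $\varphi(R)=I$. For such curves other than (11), it also remains open when $R>K$ and $0<IJK-R(J+K)<J$. The behavior of Algorithm 1 under noise has not been studied.
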